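# Sharp Bounds for Greedily Finding a Dense Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heavy $k$-vertex subgraph of an $n$-vertex graph with nonnegative edge weights can be sought by deleting vertices of least weighted degree until $k$ remain. Asahiro, Iwama, Tamaki, and Tokuyama estimated the worst-case ratio $R$ of this algorithm, taken over all inputs and all ways of breaking ties. They left open whether their estimate is tight for unweighted graphs when $\sqrt n\le k\le cn^{3/4}$. We prove that $R=2(n/k-1)$ exactly for $3\le k\le n/4$, and we determine $R$ within $O(1/k)$ for all larger $k$. For unweighted graphs and $4\le k\le n/3$, we determine the ratio up to a factor $1+O(1/k)$. It equals $k/2$ for $4\le k\le\sqrt n$, and it is smaller than $R$ by $\Theta(n^{3/2}/k^2)$ for $\sqrt n\le k\le n/4$, which settles the open question. For nonnegative monotone $r$-decomposable supermodular functions, we find the exact ratio when $2\le r\le k\le n/(r+1)$.

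## 1. INTRODUCTION

The input to the *maximum edge subgraph problem*, or densest $k$-subgraph problem, is an $n$-vertex graph with nonnegative edge weights and an integer $k$ with $3\le k<n$. The task is to choose $k$ vertices that span as much weight as possible. The *approximation ratio* of a solution is the optimal weight divided by the weight of that solution.

Kortsarz and Peleg [KP93] and Feige, Kortsarz, and Peleg [FKP01] gave algorithms with ratio $O(n/k)$, as well as algorithms whose ratio is a fixed power of $n$. Bhaskara *et al.* [BCCFV10] lowered this power to $1/4+\epsilon$. Semidefinite programming does somewhat better than $n/k$ for certain $k$ [FL01]. For constant $n/k$, Ghoshal and Lee [GL22] obtained the ratio $O((n/k)/\log(n/k))$.

We do not improve on those algorithms. Our subject is the worst case of the following much simpler one, called GREEDY.

1. Start with the set $X$ of all vertices.
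2. While $|X|>k$, delete from $X$ a vertex of least weighted degree in the subgraph induced by $X$. Then output $X$.

Let $R=R(n,k)$ be the supremum of its approximation ratio over all inputs and all ways of breaking ties. Asahiro *et al.* [AITT00] proved that

$$2\Big(\frac nk-1\Big)-O(1/k)\le R\le 2\Big(\frac nk-1\Big)+O(n/k^2)\qquad\text{for } k\le n/3,$$

$$\Big(\frac12+\frac n{2k}\Big)^2-O(n^{-1/3})\le R\le\Big(\frac12+\frac n{2k}\Big)^2+O(1/n)\qquad\text{for } k>n/3.$$

The deletion rule has since been analyzed for other objectives [Cha00, AC09, CQT22, CHWY25], but we know of no sharper bounds on $R$. Our first theorem removes the error terms for $k\le n/4$ and bounds them by $O(1/k)$ everywhere else.

**THEOREM 1.** *Let $3\le k<n$.*

*(i) If $k\le n/4$, then $R=2(n/k-1)$.*

*(ii) If $k\le n/3$, then $2(n/k-1)\le R\le 2(n/k-1)+2/k$.*

*(iii) If $k>n/3$, then $R=(1/2+n/2k)^2\pm O(1/n)$.*

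The error terms in (ii) and (iii) cannot be replaced by $o(1/k)$ throughout their ranges. We show that $R(3k,k)\ge 4+1/(7k)-O(1/k^2)$, and clearly $R(k+1,k)=1$.

Now let $R^*=R^*(n,k)$ be the worst-case ratio over unweighted simple graphs. It is remarked in [AITT00] that weights can be avoided in the lower bound when $k\ge cn^{3/4}$, and that $R^*=O(k)$ always. Tightness for $\sqrt n\le k\le cn^{3/4}$ is left open there. To state the answer, put $y^+=\max(y,0)$ and

$$\psi(y,q)=\sum_{j\ge0}(y-jq)^+,\qquad \rho_L=\frac{(L+1)(2k-2-L)}{2\,\psi\big(k-1,\;1+(n-k)/L\big)},\qquad \rho=\max_{1\le L\le k-2}\rho_L,$$

where $L$ ranges over integers.

**THEOREM 2.** *Let $4\le k<n$.*

*(i) If $k\le n/3$, then $(1-4/k)\,\rho\le R^*\le\rho$.*

*(ii) If $n\ge k^2-k$, then $R^*=k/2$.*

*(iii) If $\sqrt n\le k\le n/4$, then $R-R^*=\Theta(n^{3/2}/k^2)$ and*

$$R^*=2\Big(\frac nk-1\Big)-\frac{\sqrt{8(n-k)(n-2k)(n-3k)}}{k^2}\pm O\Big(\frac{n^2}{k^3}\Big).$$

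*(iv) If $k>n/3$, then*

$$R\ge R^*\ge\Big(\frac12+\frac n{2k}\Big)^2-O\Big(\frac1{3k-n+n^{2/3}}\Big).$$

*For $n=3k-1$, the difference $(1/2+n/2k)^2-R^*$ is $\Theta(n^{-2/3})$ as $k\to\infty$.*

Thus there are two thresholds in the range $\sqrt n\le k\le n/4$. The quotient $R^*/R$ tends to 1 exactly when $k/\sqrt n\to\infty$. The difference $R-R^*$ tends to 0 exactly when $k/n^{3/4}\to\infty$. For example, when $k=n^{2/3}$ we have $R=2n^{1/3}-2$, whereas $R^*=2n^{1/3}-2\sqrt2\,n^{1/6}\pm O(1)$.

Our basic argument is not confined to graphs. Following Chen *et al.* [CHWY25], let $\mathcal F_r$ be the class of nonnegative monotone supermodular set functions that are *$r$-decomposable*. This means that they are sums of nonnegative supermodular functions, each depending on at most $r$ elements. On such a function, GREEDY deletes an element of least marginal value. Chen *et al.* proved that its worst-case ratio $R_r$ is $O((n/k)^{r-1})$, and their proof gives the constant $2r^{r+1}/r!$. The true constant, as $k$ and $n/k$ grow, is $r$.

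**THEOREM 3.** *Let $2\le r\le k<n$.*

*(i) If $k\le n/(r+1)$, then $R_r=r\binom{n-k-1}{r-1}\big/\binom{k-1}{r-1}$.*

*(ii) If $k>n/(r+1)$, then $R_r=\big(\frac1r+\frac{(r-1)n}{rk}\big)^r\pm O(1/n)$, where the implied constant depends on $r$.*

*Over weighted $r$-uniform hypergraphs, the worst-case ratio is at least $(1-(r-1)/k)R_r$ in case (i), and it satisfies the same estimate as $R_r$ in case (ii).*

Note that $\mathcal F_2$ allows vertex weights, so $R_2$ and $R$ need not agree.

Several ingredients come from earlier work. The fact that deletion never lowers the edge density is used in [AITT00] and, for $\mathcal F_r$, in [CHWY25]. Cutting an execution at a set of large minimum degree is a standard device [Cha00, AC09, CHWY25]. Our main examples follow the plan of [AITT00]: two parts grow in proportion, and the rest of the optimum is attached last. The main new steps are a counting inequality (Lemma 7) that replaces the scenario transformations of [AITT00], a bound that exploits integer degrees (Lemma 10), and a layered graph that matches this bound (Lemma 5).

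Section 2 fixes notation. Section 3 constructs the examples behind the lower bounds. Section 4 proves the upper bounds and evaluates $\rho$.

## 2. DEFINITIONS

For a weighted graph or hypergraph, $w(X)$ is the total weight of the edges inside the vertex set $X$. If no edge has more than $r$ vertices, then $w\in\mathcal F_r$. For any $w\in\mathcal F_r$, the *degree* of $v$ in $X\ni v$ is $d_X(v)=w(X)-w(X\setminus\{v\})$. It is nonnegative and nondecreasing in $X$. For $T\subseteq X$ we have

$$\sum_{v\in T}d_X(v)\le r\big(w(X)-w(X\setminus T)\big).\tag{1}$$

The case $T=X$ is due to Chekuri *et al.* [CQT22]. To prove (1), subtract from each summand of $w$ the constant-plus-modular function that agrees with it on sets of size at most one. The remainders are monotone by supermodularity. The subtracted functions add up to a constant plus a modular function, whose coefficients are nonnegative because $w$ is monotone. Hence $w$ is a sum of monotone functions of at most $r$ elements each, and (1) is immediate for every such function.

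An *execution* is an ordering $v_1,\dots,v_n$ of the vertices such that, with $V_i=\{v_1,\dots,v_i\}$, the vertex $v_i$ has least degree in $V_i$ for every $i>k$. GREEDY may then delete $v_n,\dots,v_{k+1}$ and output $V_k$. We write

$$W_i=w(V_i),\qquad h_i=W_i-W_{i-1},\qquad t=n-k,\qquad \mu=k+(1-1/r)t.$$

For graphs, $r=2$ and $\mu=(n+k)/2$. The main term in Theorems 1(iii) and 3(ii) is $(\mu/k)^r$. The ratio $0/0$ is read as 1. Since isolated vertices can be added and deleted first, $R^*(n,k)$ is nondecreasing in $n$.

For $y,q>0$, let $x=y/q$, $J=\lfloor x\rfloor$, and $\theta=x-J$. Summing the series for $\psi$ gives

$$\psi(y,q)=\frac y2\Big(x+1+\frac{\theta(1-\theta)}x\Big),\qquad \frac{q\,\psi(y,q)}{y^2}=\frac{(J+1)(2x-J)}{2x^2}.\tag{2}$$

The last expression is continuous in $x$, and between integers its derivative is $(J+1)(J-x)/x^3\le0$. Consequently $q\,\psi(y,q)$ is nondecreasing in $q$, and $\psi(y,q)/y^2$ is nonincreasing in $y$.

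## 3. LOWER BOUND EXAMPLES

We begin with $k\le n/(r+1)$. Put a complete $r$-uniform hypergraph with unit weights on $v_1,\dots,v_t$, and give each of the other $k$ vertices the vertex weight $\binom{t-1}{r-1}$. This ordering is an execution, with ratio at least

$$k\binom{t-1}{r-1}\Big/\binom kr=r\binom{t-1}{r-1}\Big/\binom{k-1}{r-1}.$$

This is the lower bound in Theorem 3(i).

To avoid vertex weights, use the complete hypergraph on $t+r-1$ vertices. Let each of the other $k-r+1$ vertices form an edge of weight $\binom{t+r-2}{r-1}$ with $v_1,\dots,v_{r-1}$. The ratio is now at least $(k-r+1)\binom{t+r-2}{r-1}/\binom kr$, which is at least $1-(r-1)/k$ times the previous value. For $r=2$ it equals $2t/k$, the lower bound in Theorem 1(i) and (ii).

At $n=3k$, with $k$ large, one can do slightly better. Let $a=\lceil 7k/6\rceil$. Give $v_1v_2$ the weight $a$, and put a unit-weight clique on $v_3,\dots,v_{a+3}$. For $a+3<i\le 2k+2$, join $v_i$ to all earlier vertices with weight $a/(a+2)$, so that $V_i$ is regular of degree $(i-1)a/(a+2)$. Join each of the last $k-2$ vertices to $v_1$ with weight $D=(2k+1)a/(a+2)$.

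This is an execution with $W_k=a+\binom{k-2}2$. The last $k-2$ vertices together with $v_1,v_2$ span the weight $a+(k-2)D=4W_k+k/14\pm O(1)$. Hence $R(3k,k)\ge4+1/(7k)-O(1/k^2)$.

The next lemma gives the lower bounds in Theorems 1(iii) and 3(ii).

**LEMMA 4.** *Fix $r\ge2$. If $r\le k<n<(r+1)k$, then some weighted $r$-uniform hypergraph has an execution with ratio at least $(\mu/k)^r-O(1/n)$.*

*Proof.* Let $s=\max(r-1,\lceil k-t/r\rceil)$ and $m=s+t$, so that $s\le k\le m$ and $\mu\le m\le\mu+r$. Split $V_m$ into classes $A$ and $B$ of sizes $s$ and $t$, placing $v_i$ in $A$ when $\lfloor is/m\rfloor>\lfloor(i-1)s/m\rfloor$. A class $C$ of density $\gamma=|C|/m$ then satisfies $\big||C\cap V_i|-\gamma i\big|<1$ for all $i\le m$. Let $\Delta=(r-1)m^{r-2}$, a Lipschitz constant for $x^{r-1}$ on $[0,m]$. We assign weights in three steps.

1. Give every $r$-subset of a class $C$ the weight $(r-1)!\,\gamma^{1-r}$. Each vertex of $C\cap V_i$ thereby receives in $V_i$ the degree $P_C(i)=\prod_{l=1}^{r-1}\big((|C\cap V_i|-l)^+/\gamma\big)$. Every factor lies between $(i-r/\gamma)^+$ and $i$, so
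$$i^{r-1}-r\Delta/\gamma\le P_C(i)\le i^{r-1}.\tag{3}$$

2. For $v_j\in C$, let $j'=\max(j,r)$. For each $i\le m$ with $j'<i\le j'+\lceil r/\gamma\rceil$, add $\Delta$ to the weight of one $r$-subset of $V_i$ containing $v_j$ and $v_i$. A given $i$ is used by at most $r-1$ indices $j<r$ and by at most $r+3$ other indices from each class. It is thus used at most $6r$ times.

3. For $r\le i\le m$, add weight to one $r$-subset of $V_i$ containing $v_i$ until $d_{V_i}(v_i)$ equals $g_i=i^{r-1}+6r\Delta$. This is possible by (3) and the count in Step 2. Different values of $i$ affect disjoint sets of edges.

Let $v_j\in C$ and $j'\le i\le m$. The degree of $v_j$ in $V_{j'}$ is $g_{j'}$; for $j<r$ this holds because $V_r$ is a single edge. Therefore

$$d_{V_i}(v_j)\ge g_{j'}+P_C(i)-P_C(j')+\Delta\min\big(i-j',\lceil r/\gamma\rceil\big)\ge g_i.$$

The second inequality follows from the Lipschitz bound if the minimum is $i-j'$, and from (3) otherwise.

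Finally, let each of the remaining $k-s$ vertices form an edge of weight $m^{r-1}$ with $r-1$ vertices of $A$. The whole ordering is an execution, and $W_k=\sum_{i=r}^kg_i=k^r/r+O(k^{r-1})$. The complement $U$ of $B$ has $k$ vertices, and by (3)

$$w(U)\ge \frac{sP_A(m)}r+(k-s)m^{r-1}\ge\Big(k-s+\frac sr\Big)m^{r-1}-m\Delta\ge\frac{\mu^r}r-O(k^{r-1}).\qquad∎$$

For unweighted graphs we need a building block whose levels may have a nonintegral average size.

**LEMMA 5.** *For integers $N\ge L\ge1$, there is an $N$-vertex graph $H(N,L)$, partitioned into nonempty independent sets called levels $1,\dots,L$, with the following properties for every $j$. The first $j$ levels contain $n_j=\lfloor jN/L\rfloor$ vertices and induce a graph whose degrees are all $j-1$ or $j$. Each vertex of level $j$ has exactly $j-1$ neighbors in lower levels.*

*Proof.* Level 1 has no edges. For $j\ge2$, take the vertices of level $j$ in turn and join each to $j-1$ lower-level vertices of smallest current degree. This is possible because $n_{j-1}\ge j-1$. The degrees of the lower-level vertices continue to differ by at most one.

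The graph now has $(j-1)n_j-\sum_{i=1}^{j-1}n_i$ edges. Its degree sum therefore exceeds $(j-1)n_j$ by

$$(j-1)n_j-2\sum_{i=1}^{j-1}n_i=\sum_{i=1}^{j-1}(n_j-n_i-n_{j-i}).$$

Each term on the right is 0 or 1. The new vertices have degree $j-1$, so the $n_{j-1}\ge j-1$ old ones have average degree between $j-1$ and $j$. As their degrees differ by at most one, each is $j-1$ or $j$. ∎

**LEMMA 6.** *Let $k\ge4$, $1\le L\le s\le k-1$, $L\le t$, and $m=s+t\ge k$. Assume that $k\ge5$ or $t\ge2L$. Then some unweighted graph has an execution and a $k$-set $U$ with*

$$w(U)\ge\tfrac12(L+1)(2k-2-s),\qquad W_k\le\psi(k+2,m/L).$$

*If $s=L$, then $W_k\le\psi(k+1,m/L)$.*

*Proof.* Take disjoint copies of $H(s,L)$ and $H(t,L)$, with vertex sets $A$ and $B$. List their vertices as $v_1,\dots,v_m$ by increasing level, with $A$ before $B$ inside each level. Consecutive vertices are nonadjacent, since they lie in the same level or in different copies. Add the path $v_1v_2\cdots v_{m+1}$.

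Add also one *extra edge* from $v_1$ to a nonneighbor in $V_k$. If level 1 has at least three vertices, as it does when $t\ge2L$, use $v_3$. Otherwise $k\ge5$, $L\ge2$, and $s<2L$, and we use the first vertex of $B$ in level 2, which is $v_4$ or $v_5$.

Choose $L$ vertices of $A$ and join them to $v_{m+1}$. Join each of $v_{m+2},\dots,v_n$ to these $L$ vertices and to $v_{m+1}$.

Let $k<i\le m$, and let $v_i$ have level $j$. Its degree in $V_i$ is $j$. Every other vertex of $V_i$ has at least $j-2$ neighbors in $V_i$ from its own copy, and at least two more through the path and the extra edge. Likewise, for $i>m$ the vertex $v_i$ has degree $L+1$ in $V_i$, and no vertex of $V_i$ has smaller degree. The ordering is thus an execution.

Let $U$ be the complement of $B$. Counting the edges of $H(s,L)$, the path edges inside $A$, and the edges at the last $k-s$ vertices gives

$$w(U)\ge\tfrac12s(L-1)+(s-L)+(k-s)(L+1)-1=\tfrac12(L+1)(2k-2-s).$$

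The number $W_k$ is the sum of the levels of $v_1,\dots,v_k$. It equals $\sum_{j=0}^{L-1}(k-N_j)^+$, where $N_j=\lfloor js/L\rfloor+\lfloor jt/L\rfloor$. We have $N_j>jm/L-2$, and $N_j>jm/L-1$ when $s=L$. ∎

We now derive the lower bounds in Theorem 2. For part (i), take $s=L$ in Lemma 6. By the monotonicity following (2), the ratio is at least $\big(\frac{k-1}{k+1}\big)^2\rho_L\ge(1-4/k)\rho_L$.

For part (ii) it suffices to treat $n=k^2-k$. Take $s=L=k-2$, so that level 1 has $k+1$ vertices, and use $v_1v_{k+1}$ as the extra edge instead. The verification above is unchanged for $i>k+1$, and $V_{k+1}$ induces a cycle. The output is a path with $k-1$ edges, while $w(U)=\binom k2$. The ratio is $k/2$.

For part (iv) we may assume that $n$ is large. Take

$$s=\max\big(\lfloor k-t/2\rfloor,\lceil n^{2/3}\rceil\big),\qquad L=\min(s,t).$$

Then $s=\Omega(3k-n+n^{2/3})$, and the hypotheses of Lemma 6 hold. Either $|m-\mu|\le1/2$, or $|m-\mu|\le s=\lceil n^{2/3}\rceil$. In both cases $(m-\mu)^2/k^2=O(1/s)$.

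Apply (2) with $x=kL/m\le L$. Since $\theta(1-\theta)\le L-x$, we get $2\psi(k,m/L)\le k^2L/m+m$. Using $m(2k-s)=\mu^2-(m-\mu)^2$, we find that the ratio is at least

$$\big(1-O(1/k)\big)\cdot\frac{\mu^2-(m-\mu)^2}{k^2}\cdot\frac{L+1}{L+m^2/k^2}.$$

Because $0\le m-k<t$, the last factor is $1-O(t/(kL))=1-O(1/s)$. Hence $R^*\ge(\mu/k)^2-O(1/s)$, as required.

## 4. UPPER BOUNDS

Fix an execution for $w\in\mathcal F_r$ and an optimal $k$-set $U$. Let $D=\max_{i>k}h_i$, and choose $m>k$ with $h_m=D$. If $D=0$, then $W_k=W_n$ and the output is optimal. We therefore assume $D>0$.

By (1),

$$ih_i\le rW_i\qquad(i>k).\tag{4}$$

Equivalently, $W_i/\binom ir$ is nonincreasing for $i\ge k$. In particular, $W_k>0$.

For a graph, let $c_i$ be the total weight of the edges between $V_i\cap U$ and $V_i\setminus U$. All our upper bounds start from the following inequality, which holds for every $k$-set $U$.

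**LEMMA 7.** *For $k\le i\le m$,*

$$w(U)\le(\mu-i)D+W_i.\tag{5}$$

*For a graph, $c_m/2$ may be subtracted from the right-hand side.*

*Proof.* Let $T=V_m\setminus U$, so that $|T|\le t$. Every degree in $V_m$ is at least $D$, so (1) gives $w(U\cap V_m)\le W_m-|T|D/r$. Each of the $k-m+|T|$ vertices of $U\setminus V_m$, added in order, contributes at most $D$. Thus

$$w(U)\le W_m+\big(k-m+(1-1/r)|T|\big)D\le W_m+(\mu-m)D.$$

Now use $W_m\le W_i+(m-i)D$.

For a graph, the degrees of $T$ in $V_m$ sum to $2w(T)+c_m$. Hence $W_m-w(U\cap V_m)=w(T)+c_m\ge|T|D/2+c_m/2$, which gives the stronger form. ∎

Call the instance *normalized* if it is scaled so that $W_k=\binom kr$. Then (4) gives $W_i\le\binom ir$ and $h_i\le\binom{i-1}{r-1}$ for $i>k$, and

$$w(U)\le(\mu-i)D+\binom ir\qquad\text{for every integer }i\ge k.\tag{6}$$

For $i\le m$ this follows from (5). Beyond $m$ the right-hand side is nondecreasing in $i$, because $D\le\binom{m-1}{r-1}$.

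Taking $i=\lceil\mu\rceil$ in (6) bounds the ratio by $\binom{\lceil\mu\rceil}r/\binom kr$. For $n<(r+1)k$ this is $(\mu/k)^r+O(1/n)$. Together with Lemma 4, it proves Theorems 1(iii) and 3(ii).

*Proof of Theorem 3(i).* Return to the unscaled instance. Let $U_0=U\cap V_k$ and $\sigma=(w(U_0)-D|U_0|)^+$, so that $w(U)-\sigma\le kD$. If $\sigma>0$, then (1) with $T=V_i\setminus U_0$ gives, for $i>k$,

$$ih_i\le r\big(W_i-w(U_0)\big)+D|U_0|\le r(W_i-\sigma).$$

So (4) and (5) survive the subtraction of $\sigma$ from $w(U)$ and from every $W_i$. In particular $W_k$ stays positive, and the ratio $w(U)/W_k\ge1$ does not decrease. Since (6) was derived from (4) and (5) alone, we may normalize and assume both (6) and $w(U)\le kD$.

If $D\le\binom{t-1}{r-1}$, then $w(U)\le k\binom{t-1}{r-1}$. Otherwise use (6) with $i=t$. As $\mu-t=k-t/r\le0$, it gives

$$w(U)\le(k-t/r)\binom{t-1}{r-1}+\binom tr=k\binom{t-1}{r-1}.$$

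This matches the first example of Section 3. ∎

From here on we consider graphs only, and we first remove superfluous weight from the output.

**LEMMA 8.** *Without changing the ordering or any $h_i$ with $i>k$, and without decreasing $w(U)/W_k$, we can arrange that every nonempty set $X$ contains a vertex with $d_X(v)\le D$. An unweighted graph remains unweighted.*

*Proof.* Consider the weightings $w'\le w$ that differ from $w$ only on edges inside $V_k$ and satisfy $d'_{V_k}(v)\ge\min(D,d_{V_k}(v))$ for all $v\in V_k$. In the unweighted case allow only the weights 0 and 1. By compactness, one of these weightings has least total weight.

Any vertex whose degree has changed still has degree at least $D$ in $V_k$, so the ordering remains an execution. By minimality, every edge of positive weight inside $V_k$ has an end with $d'_{V_k}(v)\le D$. This proves the degree condition for $X\subseteq V_k$. For any other $X$, take its last vertex.

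Finally, $w(U)$ has dropped by no more than $W_k$ has, and $W_k$ is still positive by (4). So the ratio has not decreased. ∎

We assume the conclusion of Lemma 8 from now on, and we make no further use of the optimality of $U$. Removing vertices of degree at most $D$ one at a time shows that

$$w(S)\le(|S|-1)D\qquad\text{for every nonempty }S.\tag{7}$$

*Proof of Theorem 1(i) and (ii).* Normalize, and suppose that $t\ge2k$. If $D\le t+1$, then $w(U)\le(k-1)(t+1)$ by (7). If $D>t+1$, then (6) with $i=t+2>\mu$ gives

$$w(U)\le(k-t/2-2)(t+1)+\binom{t+2}2=(k-1)(t+1).$$

Hence $R\le2(t+1)/k$, which is the upper bound in (ii).

For (i), suppose that $t\ge3k$. We must show that $w(U)\le(k-1)t$. By (7) we may assume $D>t$, and then $m\ge D+1>t+1$. Define the nonnegative quantities

$$\ell=(k-1)D-w(U),\qquad \eta_i=i-1-h_i,\qquad \varepsilon_i=i(i-1)-2W_i=2\sum_{k<j\le i}\eta_j.$$

The graph form of Lemma 7, with $i=t+1$ and $c_m\ge c_{t+1}$, yields

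$$2\ell\ge t(D-t)-t+\varepsilon_{t+1}+c_{t+1}.$$

Lemma 9 below shows that $\ell+\varepsilon_{t+1}+c_{t+1}\ge t$. Adding the two inequalities gives $3\ell\ge t(D-t)\ge3k(D-t)$. Thus $w(U)\le(k-1)D-k(D-t)<(k-1)t$. ∎

**LEMMA 9.** *In a normalized graph instance satisfying (7), if $D>t\ge3k$, then $\ell+\varepsilon_{t+1}+c_{t+1}\ge t$.*

*Proof.* Let $p$ be the least index in $[k+2,t+1]$ such that $v_p\in U$ and $V_{p-1}$ meets $U$. If there is none, let $p=t+2$. The set $S=U\cap V_{p-1}$ is nonempty, since only $t$ vertices lie outside $U$. If $|S|\ge2$, then $S\subseteq V_{k+1}$ by the choice of $p$.

When $p\le t+1$, let $y\le h_p$ be the total weight between $v_p$ and $S$. Each later vertex of $U$ contributes at most $D$ to $w(U)$, so

$$\ell\ge(|S|-1)D-w(S)+(D-y).\tag{8}$$

When $p=t+2$, the same holds with the term $D-y$ omitted. We also use the fact that $c_i$ and $\varepsilon_i$ are nondecreasing in $i$.

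Suppose first that $S=\{u\}$. The degree of $u$ in $V_{p-1}$ is $c_{p-1}$, so $c_{p-1}\ge h_{p-1}=p-2-\eta_{p-1}$. Hence

$$c_{p-1}+\varepsilon_{p-1}\ge p-2.$$

This suffices if $p=t+2$. Otherwise, summing the degrees in $V_p$ gives

$$(p-1)(p-2)-\varepsilon_{p-1}+2h_p\ge(c_{p-1}+y)+(p-1)h_p.$$

It follows that $(p-2)^2\ge(p-3)h_p+y\ge(p-2)y$, so $y\le p-2$. By (8), $\ell\ge t-(p-2)$, and the claim follows.

Suppose next that $|S|\ge2$. Let $a=2w(S)/|S|$, which is at most $2D$ by (7). Then

$$(|S|-1)D-w(S)=D-a+(|S|-2)(D-a/2)\ge t-a.$$

Since $h_p\le p-1$, inequality (8) gives $\ell\ge(t-a)+(t+1-p)$, and this also holds when $p=t+2$. Summing the degrees of $S$ in $V_{p-1}$ gives

$$c_{p-1}\ge|S|(h_{p-1}-a)^+\ge p-2-\eta_{p-1}-a.$$

By (4), $\varepsilon_i/(i(i-1))$ is nondecreasing, so $\varepsilon_{t+1}\ge2\varepsilon_{2k}$. Also $\varepsilon_{t+1}\ge2\eta_{p-1}$, and therefore $\varepsilon_{t+1}\ge\varepsilon_{2k}+\eta_{p-1}$. Altogether,

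$$\ell+\varepsilon_{t+1}+c_{t+1}\ge2t-1-2a+\varepsilon_{2k}.$$

As $t\ge3k$, it remains to prove that $\varepsilon_{2k}\ge2a+1-3k$. We may assume that the right-hand side is positive, so $a>1$.

For $k<i\le2k$, the degrees of $S$ in $V_i$ sum to at least $|S|\max(a,h_i)\ge2a+(|S|-2)h_i$. Hence $i(i-1)\ge2a+(i-2)h_i$, that is,

$$\eta_i\ge\frac{2(a-1)}{i-2}-2.$$

The mean of $i-2$ over these $k$ indices is $3(k-1)/2$. By convexity,

$$\varepsilon_{2k}\ge\frac{4k}{3(k-1)}(2a+1-3k)\ge2a+1-3k.\qquad∎$$

We turn to unweighted graphs, which we do not normalize. The numbers $h_i$ are now integers, and this makes (4) lose something at every degree level. To measure the loss, define

$$b_j=\max_{k\le i\le m}\big(j(i-1)-W_i\big)\qquad(1\le j\le D).$$

Since $h_i\le D$ for all $i>k$, we have $b_D=D(m-1)-W_m$.

**LEMMA 10.** *Let the graph be unweighted. If $q>0$ satisfies $b_D\le q\binom D2$ and $qD\ge k-1$, then $W_k\ge\psi(k-1,q)$.*

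*Proof.* Let $1\le j<D$, and let $i$ be the largest index attaining $b_j$. We have $i<m$, because $h_m>j$. Maximality gives $h_{i+1}>j$, and so $h_{i+1}\ge j+1$. By (4),

$$2W_i\ge(i-1)h_{i+1}\ge(i-1)(j+1).$$

Thus $2b_j\le(j-1)(i-1)$. The same index shows that $b_{j+1}\ge b_j+i-1$. Together these give

$$(j+1)b_j\le(j-1)b_{j+1}.$$

By downward induction, $b_j\le q\binom j2$ for all $1\le j\le D$. Therefore

$$W_k\ge j(k-1)-b_j\ge\sum_{l=0}^{j-1}(k-1-lq).$$

Choose $j$ to be the number of positive terms in $\psi(k-1,q)$. It is at most $D$, since $qD\ge k-1$. ∎

*Proof of Theorem 2(i) and (ii).* Let $4\le k\le n/3$. We show that $w(U)/W_k\le\rho$, distinguishing three cases.

Suppose that $D=1$. Then $w(U)\le k-1$. Applying (4) at the first $i>k$ with $h_i=1$ gives $W_k=W_{i-1}\ge(k-1)/2$. The ratio is at most $2\le3(k-2)/(k-1)=\rho_2$.

Suppose that $2\le D\le k-1$, and put $L=D-1$. By Lemma 8,

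$$2w(U)\le2\sum_{j=0}^{k-1}\min(j,D)=D\big(n+k-2-(t+L)\big).$$

By (5) with $i=m$, we also have $2w(U)\le D(n+k-2)-2b_D$. Setting $z=\max(t+L,\,2b_D/D)$, we obtain

$$2w(U)\le D(n+k-2-z).$$

Lemma 10 applies with $q=z/L$. Since $q\,\psi(k-1,q)$ is nondecreasing in $q$,

$$W_k\ge\psi(k-1,z/L)\ge\frac{t+L}z\,\psi(k-1,1+t/L).$$

Now $n\ge3k$ implies $z\ge t+L\ge(n+k-2)/2$. Hence $z(n+k-2-z)\le(t+L)(2k-2-L)$, and the ratio is at most $\rho_L$.

Suppose that $D\ge k$. From $2W_m\ge mD$ we get $2b_D\le D(n-2)$. So Lemma 10 applies with $q=(n-2)/(k-2)=1+t/(k-2)$. Since $w(U)\le\binom k2$, the ratio is at most $\rho_{k-2}$.

This proves the upper bound in (i). The numerator of $\rho_L$ is at most $k(k-1)$, and its denominator is at least $2(k-1)$. Thus $\rho\le k/2$. As $k^2-k\ge3k$ for $k\ge4$, this is the upper bound in (ii). ∎

*Proof of Theorem 2(iii) and (iv).* It remains to evaluate $\rho$. Let $t\ge2k$, and put

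$$x=\frac{(k-1)L}{t+L},\qquad \alpha=\frac{t-k}{t+kL},\qquad \beta=\frac{L(t-2k+2+L)}{2(k-1)t}.$$

Both $\alpha$ and $\beta$ lie in $(0,1)$, and direct calculation gives

$$F_L:=\frac{(L+1)(2k-2-L)}{(k-1)(x+1)}=\frac{2t}k(1-\alpha)(1-\beta).$$

By (2),

$$\Big(1-\frac1{4x^2}\Big)F_L\le\rho_L\le F_L.\tag{9}$$

Assume that $\sqrt n\le k\le n/4$. Then

$$\alpha\ge\frac{2t}{3(t+kL)},\qquad \beta\ge\frac L{6k}.$$

Considering $L\le\sqrt t$ and $L\ge\sqrt t$ separately shows that $\max(\alpha,\beta)\ge\sqrt t/(6k)$. Since $R=2t/k$, it follows that $R-R^*=\Omega(n^{3/2}/k^2)$.

Let $\xi=\sqrt n/k$. If $\xi$ exceeds a fixed positive constant, the other assertions of (iii) are immediate, because $n/k$, $n^{3/2}/k^2$, and $n^2/k^3$ then have the same order. So let $\xi$ be small, and note that $1/k\le\xi^2$. For $L=\Theta(\sqrt n)$ we have $x=\Theta(1/\xi)$ and $\alpha,\beta=\Theta(\xi)$. Hence (9) gives

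$$\rho_L=\frac{2t}k\Big(1-\frac{t-k}{kL}-\frac{L(t-2k)}{2kt}\pm O(\xi^2)\Big).\tag{10}$$

The sum of the two subtracted fractions is least at

$$L_0=\sqrt{2t(t-k)/(t-2k)}=\Theta(\sqrt n),$$

where it equals $\sqrt{2(t-k)(t-2k)/t}\,/k$. Rounding $L_0$ up changes this sum by $O(1/k)$, and $\lceil L_0\rceil\le k-2$ because $\xi$ is small.

In particular, $\rho\ge(2t/k)(1-O(\xi))$. By (9), a maximizing $L$ must have $\alpha,\beta=O(\xi)$. This forces $L=\Theta(\sqrt n)$, so (10) applies to it. Therefore

$$\rho=\frac{2t}k-\frac{\sqrt{8t(t-k)(t-2k)}}{k^2}\pm O\Big(\frac{n^2}{k^3}\Big).$$

By part (i), $0\le\rho-R^*=O(n/k^2)$, which the error term absorbs. This proves (iii).

Finally, let $n=3k$. Then $\alpha=1/(L+2)$ and $\beta\ge L^2/(4k^2)$, so $\max(\alpha,\beta)=\Omega(k^{-2/3})$ for every $L$. Hence

$$R^*(3k-1,k)\le R^*(3k,k)\le4-\Omega(k^{-2/3}).$$

At $n=3k-1$ we have $(1/2+n/2k)^2=4-O(1/k)$. Together with the lower bound of Section 3, this completes (iv). ∎
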